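\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\ve}{\varepsilon}
\newcommand{\bve}{\boldsymbol{\varepsilon}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Residual empirical processes for linear smoothers\\ with long memory errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
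We prove a second order expansion, with a non-asymptotic bound on the remainder, for the empirical process of residuals in regression with long memory errors. The fit may combine any linear smoother with any estimator of fixed dimension, the design may be fixed or random, and all values of the memory parameter are allowed. This extends and sharpens a theorem of Lorek and Kulik, in which the error of the fit is asymptotically the same at all design points. The expansion contains a new bias term. For least squares with a growing number of parameters it yields necessary and sufficient conditions for the fixed-dimensional asymptotics to persist, and, under random design, the limits when they do not.
\end{abstract}

\section{Introduction}
Let the observations follow the regression model
$$
Y_i=m(X_i)+\ve_i,\qquad i=1,\ldots,n,
$$
where the predictors are deterministic or independent of the errors. The errors form a moving average with marginal distribution $F$, density $f$, and covariances that vary regularly with index $-\alpha\in(-1,0)$. For an estimator $\hat m$, put $\Delta_i=\hat m(X_i)-m(X_i)$ and $\hat\ve_i=\ve_i-\Delta_i$. We want to compare
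$$
\hat K_n(x)=\sum_{i=1}^n\left(\one_{\{\hat\ve_i\le x\}}-F(x)\right)
\quad\mbox{with}\quad
K_n(x)=\sum_{i=1}^n\left(\one_{\{\ve_i\le x\}}-F(x)\right).
$$

The leading term of $K_n(x)$ is $-f(x)\sum\ve_i$; see \cite{DT}, \cite{HH}, \cite{Wu}. A first order expansion of $\hat K_n$ in models of fixed dimension was given in \cite{CL}. Estimating an intercept removes the leading term (see \cite{Kulik}, \cite{KS10}), so that inference has to rest on a second order expansion. Its natural scale $a_n$ is roughly $n^{1-\alpha}\vee\sqrt n$. Lorek and Kulik \cite[Theorems 3.1 and 3.2]{LK} gave such an expansion, and theirs is the closest result to ours that we know of. They assume that $\alpha\ne1/2$, that the innovations have a smooth density, and that $\Delta_i=\Delta_0+o_P(\delta_n)$ uniformly in $i$, where $\delta_n$ is the order of $\Delta_0$. The last condition already fails for a linear time trend. It also fails when the number of fitted parameters is large enough to affect the limit.

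For independent errors the effect of many parameters was studied by Portnoy \cite{Portnoy}, Mammen \cite{Mammen} and Chen and Lockhart \cite{ChenL}. The first two papers show that a fit with $p$ parameters produces a bias which matters once $p$ is of order $\sqrt n$. Heuristically, for least squares with balanced leverages, $\Delta_i$ contains the fraction $p/n$ of $\ve_i$. This shrinks the error and adds $p\,xf(x)$ to $\hat K_n(x)$. The rest of $\Delta_i$ acts as independent noise of variance about $p/n$ and adds $pf'(x)/2$. Under long memory one cannot separate $\Delta_i$ from $\ve_i$ by leaving out one observation, and a different argument is needed.

Our main result, Theorem \ref{thm:main}, expands $\hat K_n$ for every linear smoother, to which an arbitrary estimator of fixed dimension may be added. It improves on \cite{LK} in three ways.
\begin{itemize}
\item The $\Delta_i$ need not be close to one another, and they may tend to zero arbitrarily slowly. An explicit bias term accounts for the complexity of the fit.
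\item In the parametric setting of \cite{LK} the remainder drops from $o_P(a_n)$ to $o_P(\sqrt n)+O_P(n^{1-3\alpha/2+\nu})$, for every $\nu>0$. The exponent is optimal for $\alpha<1/3$.
\item One statement covers all $\alpha\in(0,1)$, and Cram\'er's condition replaces smoothness of the innovations.
\end{itemize}
We do impose a structure on the fit, whereas the hypotheses in \cite{LK} restrict only the size of $\Delta_i-\Delta_0$. Remark \ref{rem:counter} shows that those hypotheses are not sufficient as stated, and that Theorem \ref{thm:asym} admits unstructured perturbations of the largest possible order.

The applications give exact thresholds. For least squares with i.i.d.\ predictors and balanced leverages, the fixed-dimensional limit of $\hat K_n$ persists if and only if $p=o(a_n)$. Strong memory therefore permits far more than $\sqrt n$ parameters. For fixed designs, whose study was proposed in \cite{LK}, the deciding quantity is the total variance of the fit. These results are in Section \ref{sec:par}, kernel regression is treated in Section \ref{sec:nonpar}, and the theorems are proved in Section \ref{sec:tech}.

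\section{Preliminaries: the error sequence}
The following two conditions are in force throughout.
\begin{itemize}
\item[(E)] $\ve_i=\sum_{k\ge0}c_k\eta_{i-k}$, where the $\eta_k$ are i.i.d.\ and independent of the predictors, with $\Ex\eta_0=0$, $\Ex\eta_0^2=1$ and $\Ex\eta_0^4<\infty$. Moreover, $\sum c_k^2=1$ and $c_k\sim k^{-(1+\alpha)/2}L(k)$, where $\alpha\in(0,1)$ and $L>0$ is slowly varying.
\item[(C)] The function $\varphi_\eta(t)=\Ex e^{\ii t\eta_0}$ satisfies $\sup_{|t|\ge1}|\varphi_\eta(t)|<1$.
\end{itemize}
Condition (C) is Cram\'er's condition; it holds whenever $\eta_0$ has a density. We set $c_k=0$ for $k<0$. Sums over $i$ run from $1$ to $n$, and $C,c$ are positive constants. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable. For $\bw\in\mathbb R^n$, $|\bw|$ is the Euclidean norm and $|\bw|_4=(n^{-1}\sum w_i^4)^{1/4}$. Our Fourier transform is $\tilde g(t)=\int e^{\ii tx}g(x)\,dx$.

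Define
$$
\gamma(j)=\sum_k|c_kc_{k+j}|,\qquad a_n^2=n\sum_{|j|<n}\gamma(j)^2 .
$$
Since $\gamma(n)\asymp nc_n^2$, we have $a_n\asymp n^{1-\alpha}L^2(n)$ for $\alpha<1/2$ and $a_n\asymp\sqrt n$ for $\alpha>1/2$. In all cases $\sqrt n\le a_n=o(n)$, and by the Cauchy--Schwarz inequality
\begin{equation}\label{eq:gamma}
n^2c_n^2\asymp\sum_{|j|<n}\gamma(j)\le\sqrt2\,a_n .
\end{equation}
For $\bw\in\mathbb R^n$ it follows that
\begin{equation}\label{eq:schur}
\sum_k\Big(\sum_i|w_ic_{i-k}|\Big)^2\le\sqrt2\,a_n|\bw|^2,\qquad
\sum_{k,l}\Big(\sum_i|w_ic_{i-k}c_{i-l}|\Big)^2\le\frac{a_n^2}{n}|\bw|^2,
\end{equation}
because the left hand sides equal $\sum_{i,j}|w_iw_j|\gamma(i-j)^r$ with $r=1,2$.

Let $\varphi(t)=\prod_j\varphi_\eta(c_jt)$ be the characteristic function of $\ve_0$, and let $\varphi_{(k)}$ be this product without its $k$th factor. For all large $k$,
\begin{equation}\label{eq:ck}
k^{-1}\le c_k\le k^{-1/2}.
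\end{equation}
Hence (C) gives $|\varphi(t)|\le|\varphi_{(k)}(t)|\le Ce^{-c|t|}$ uniformly in $k$, and $f$ is smooth. The bias will be expressed through the continuous versions of
$$
g_k(x)=f(x)\,\Ex[\eta_{-k}\mid\ve_0=x]+c_kf'(x),\qquad k\ge0 .
$$
Their transforms are
$$
\tilde g_k(t)=\Ex[\eta_{-k}e^{\ii t\ve_0}]-\ii tc_k\varphi(t)
=\varphi_{(k)}(t)\left\{\Ex[\eta_0e^{\ii tc_k\eta_0}]-\ii tc_k\varphi_\eta(tc_k)\right\}.
$$
Since $|\Ex[\eta_0e^{\ii y\eta_0}]-\ii y|\le Cy^2$ and $|1-\varphi_\eta(y)|\le|y|$, we get
\begin{equation}\label{eq:g}
|\tilde g_k(t)|\le Cc_k^2t^2e^{-c|t|},\qquad |g_k(x)|\le Cc_k^2,\qquad \sum_kc_kg_k(x)=xf(x)+f'(x).
\end{equation}
For Gaussian errors all $g_k$ vanish.

To turn expansions into limit laws we use known results on
$$
S_n(x)=K_n(x)+f(x)\sum_i\ve_i .
$$
They hold under the following condition, which our expansions do not need.
\begin{itemize}
\item[(S)] $c_0\ne0$, and the distribution function of $\eta_0$ has five derivatives, all bounded, continuous and integrable.
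\end{itemize}
Let $\ve_{n,1}=\sum_i\ve_i=n\bar\ve$, $\ve_{n,2}=\sum_i\sum_{0\le j<k}c_jc_k\eta_{i-j}\eta_{i-k}$ and $\sigma_{n,r}^2=\Var(\ve_{n,r})$. Assume (S). If $\alpha<1/2$, then $\sigma_{n,2}\asymp a_n$ and
\begin{equation}\label{eq:HH}
\sup_x|S_n(x)-f'(x)\ve_{n,2}|=o_P(\sigma_{n,2}),\qquad
\Big(\frac{\ve_{n,1}}{\sigma_{n,1}},\frac{\ve_{n,2}}{\sigma_{n,2}}\Big)\stackrel{d}{\to}(Z_1,Z_2),
\end{equation}
where $Z_1$ is standard normal and $Z_2$ is a Rosenblatt variable; see \cite{HH}, \cite{KS97}. If $\alpha>1/2$, then by \cite{Wu}
\begin{equation}\label{eq:Wu}
n^{-1/2}S_n\Rightarrow W,
\end{equation}
where $W$ is a centered Gaussian process and $\Rightarrow$ is weak convergence in $D[-\infty,\infty]$. Finally, for $\alpha<1/2$, summing covariances gives
$$
\sigma_{n,1}^2\sim\frac{2n^2\gamma(n)}{(1-\alpha)(2-\alpha)},\qquad
\sigma_{n,2}^2\sim\frac{n^2\gamma(n)^2}{(1-2\alpha)(2-2\alpha)},
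$$
and therefore
\begin{equation}\label{eq:kalpha}
\frac{\sigma_{n,1}^2}{2n\sigma_{n,2}}\to k_\alpha:=\frac{\sqrt{(1-2\alpha)(2-2\alpha)}}{(1-\alpha)(2-\alpha)} .
\end{equation}

\section{Results}
Write $\bve=(\ve_1,\ldots,\ve_n)^\top$ and $\bD=(\Delta_1,\ldots,\Delta_n)^\top$. We consider fits with
$$
\bD=H\bve+\bv ,
$$
where $H$ is an $n\times n$ matrix and $\bv$ lies in a subspace $\cV$ of bounded dimension. For a linear smoother, $H$ is the hat matrix and $\bv$ is the bias vector. For any estimator in a linear model of fixed dimension, one may take $H=0$ and let $\cV$ be the column space of the design.

In terms of the innovations,
$$
\ell_i:=(H\bve)_i=\sum_{k\in\mathbb Z}d_{ik}\eta_k,\qquad d_{ik}=\sum_{j=1}^nH_{ij}c_{j-k}.
$$
Put
$$
u_i^2=\sum_kd_{ik}^2,\qquad s_i=\sum_k|d_{ik}c_{i-k}|,\qquad \Gamma_n=\sum_i(u_i^4+s_i^2).
$$
Thus $u_i$ is the standard deviation of $\ell_i$ given the design, and $s_i\le u_i$ measures the overlap of $\ell_i$ with $\ve_i$. The bias term is
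$$
B_n(x)=\sum_{k\ge0}\tau_kg_k(x),\qquad \tau_k=\sum_id_{i,i-k}.
$$
We define the remainder $R_n$ by
\begin{equation}\label{eq:expansion}
\hat K_n(x)=K_n(x)+f(x)\sum_i\Delta_i+f'(x)\sum_i\Big(\frac12\Delta_i^2-\Delta_i\ve_i\Big)+B_n(x)+R_n(x;\bD).
\end{equation}

\subsection{Empirical process of residuals: general design}
\begin{thm}\label{thm:main}
Assume {\rm (E)} and {\rm (C)}, and fix $q\in\mathbb N$ and $\nu\in(0,1)$. Let $H$ be a deterministic $n\times n$ matrix and $\cV\subset\mathbb R^n$ a subspace of dimension at most $q$. Let $\delta\in[n^{-1/2},1]$ satisfy $\sum_iu_i^2\le n\delta^2$, and put $A_n=a_n+n\delta^2$. Then
$$
\Ex\sup_{\bv\in\cV,\,|\bv|_4\le\delta}\ \sup_{x\in\mathbb R}|R_n(x;H\bve+\bv)|
\le C\delta^{\nu/16}\sqrt n+C\delta^{-\nu}\left(\delta A_n+\sqrt{A_n\Gamma_n}\right),
$$
where $C$ depends only on $q$, $\nu$, the sequence $(c_k)$ and the law of $\eta_0$.
\end{thm}

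Because of the supremum, $\bv$ may depend on the data in any way. The asymptotic version below also allows a perturbation with no structure at all.

\begin{thm}\label{thm:asym}
Assume {\rm (E)} and {\rm (C)}. Let $n^{-1/2}\le\delta_n\to0$ and $0\le r_n\le\delta_n$. Suppose that $\bD=H\bve+\bv+\boldsymbol\zeta$, where $\bv\in\cV$, the pair $(H,\cV)$ is independent of the innovations, and $\dim\cV$ is bounded. Suppose that, for some $\kappa\in(0,1]$,
$$
\sum_iu_i^2=O_P(n\delta_n^2),\quad \Gamma_n=O_P(n\delta_n^{2+2\kappa}),\quad |\bv|_4=O_P(\delta_n),\quad \max_i|\zeta_i|=O_P(r_n).
$$
Then, for every $\nu>0$,
$$
\sup_x|R_n(x;\bD)|=o_P(\sqrt n)+O_P\left(\delta_n^{\kappa-\nu}(a_n+n\delta_n^2)\right)+O_P(nr_n).
$$
\end{thm}

\begin{rem}
For $H=0$ and $\bD=\Delta_0\one$, the terms in (\ref{eq:expansion}) are those of \cite[Theorem 3.1]{LK}. With $\delta_n=\sigma_{n,1}/n$, as in the applications there, every fit with $H=0$ and $\boldsymbol\zeta=0$ has remainder $o_P(\sqrt n)+O_P(n^{1-3\alpha/2+\nu})$, for each $\nu>0$. On the other hand, for $\bD=\delta\one$ and $f''(x)\ne0$,
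$$
\Ex R_n(x;\bD)=n\left\{F(x+\delta)-F(x)-\delta f(x)-\tfrac12\delta^2f'(x)\right\}\sim\tfrac16n\delta^3f''(x)
$$
as $\delta\to0$. Hence, if $\Gamma_n=O(n\delta^4)$, $a_n=O(n\delta^2)$ and $\delta\ge n^{-1/6}$, the bound in Theorem \ref{thm:main} cannot be lowered by more than the factor $\delta^{-\nu}$. This covers $\delta=\sigma_{n,1}/n$ for $\alpha<1/3$.
\end{rem}

\begin{rem}\label{rem:counter}
The term $nr_n$ cannot be improved. Assume (S) and $\alpha<1/2$. Fix $x_0$ with $f(x_0)>0$, let $a_n/n\le r_n\le\sigma_{n,1}/n$, and take
$$
\Delta_i=\bar\ve+\zeta_i,\qquad \zeta_i=r_n\one_{\{x_0<\ve_i-\bar\ve\le x_0+r_n\}}.
$$
By Theorem \ref{thm:asym} for the fit $\bar\ve\one$ and by (\ref{eq:HH}), the number of nonzero $\zeta_i$ is $nr_n(f(x_0)+o_P(1))$. Adding $\boldsymbol\zeta$ raises $\hat K_n(x_0)$ by this number, but changes the sums in (\ref{eq:expansion}) only by $O_P(nr_n^2)$. Thus $R_n(x_0;\bD)/(nr_n)\to f(x_0)$ in probability.

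With $\delta_n=\sigma_{n,1}/n$ and $r_n=\delta_n^{3/2}$, this example satisfies the hypotheses of \cite[Theorem 3.1]{LK} but not its conclusion, since $nr_n/\sigma_{n,2}\to\infty$. Some restriction on how $\bD$ depends on the errors is therefore unavoidable.
\end{rem}

\subsection{Empirical process of residuals: exchangeable design}
Let $\bD=H\bve+\bb$, where $(H,\bb)$ is a function of the predictors. We call $(H,\bb)$ exchangeable if $(PHP^\top,P\bb)$ has the same law for all permutation matrices $P$. This holds if the predictors are i.i.d.\ and the smoother ignores the order of the observations. The effect of $H$ then reduces to two traces.

\begin{thm}\label{thm:exch}
Assume {\rm (E)} and {\rm (C)}. Let $(H,\bb)$ be exchangeable, with $H\one=\one$, $\|H\|_{\rm op}=O_P(1)$ and $|H^\top\one-\one|=o_P(a_n)$. Suppose that, for a deterministic sequence $1\le p=p_n=o(n)$,
\begin{equation}\label{eq:lev}
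\sum_i\left\{H_{ii}^2+(HH^\top)_{ii}^2+b_i^4\right\}=O_P(p^2/n).
\end{equation}
Then, for every $\nu>0$ and uniformly in $x$,
\begin{align*}
\hat K_n(x)={}&S_n(x)-\frac12f'(x)n\bar\ve^2+f(x)\Big(x\tr H+\sum_ib_i\Big)\\
&+\frac12f'(x)\left(\tr HH^\top+|\bb|^2\right)+o_P(a_n)+O_P\left(p(p/n)^{1/2-\nu}\right).
\end{align*}
\end{thm}

\subsection{Application to parametric regression}\label{sec:par}
Let $m$ be linear in $p=p_n$ parameters, one of which is an intercept, and estimate them by least squares. We assume that the design has full rank. Then $\bD=H\bve$, where $H$ is an orthogonal projection of rank $p$ with $H\one=\one$. Put
$$
\mu(x)=xf(x)+\tfrac12f'(x).
$$

\begin{cor}\label{cor:random}
Assume {\rm (E)}, {\rm (S)} and $\alpha\ne1/2$. Let the predictors be i.i.d., $p=o(n)$ and $\sum_iH_{ii}^2=O_P(p^2/n)$.
\begin{itemize}
\item[{\rm (a)}] If $\alpha<1/2$ and $p/\sigma_{n,2}\to\lambda<\infty$, then
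$\sigma_{n,2}^{-1}\hat K_n\Rightarrow(Z_2-k_\alpha Z_1^2)f'+\lambda\mu$.
\item[{\rm (b)}] If $\alpha>1/2$ and $p/\sqrt n\to\lambda<\infty$, then $n^{-1/2}\hat K_n\Rightarrow W+\lambda\mu$.
\item[{\rm (c)}] If $p/a_n\to\infty$, then $\sup_x|p^{-1}\hat K_n(x)-\mu(x)|=o_P(1)$.
\end{itemize}
In particular, the limits with $\lambda=0$ hold if and only if $p=o(a_n)$. They hold for the corrected process $\hat K_n-p\mu$ whenever $p^3=O(a_n^2n^{1-\epsilon})$ for some $\epsilon>0$.
\end{cor}

\begin{rem}
The leverage condition holds if $\max_iH_{ii}=O_P(p/n)$. It also holds for nondegenerate Gaussian predictors, because $(H_{ii}-1/n)/(1-1/n)$ then has the ${\rm Beta}((p-1)/2,(n-p)/2)$ law. For $p=2$ we obtain the limits of \cite[Corollary 3.3]{LK}. The constant $k_\alpha$ appears there as $1/2$, since $\sigma_{n,1}^2/n$ is identified with $\sigma_{n,2}$.
\end{rem}

\begin{proof}[Proof of Corollary \ref{cor:random}]
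Here $\bb=0$ and $H=H^\top=HH^\top$. By Theorem \ref{thm:exch}, uniformly in $x$,
$$
\hat K_n(x)=S_n(x)-\tfrac12f'(x)n\bar\ve^2+p\mu(x)+o_P(a_n)+O_P\left(p(p/n)^{1/2-\nu}\right).
$$
The convergence statements follow from (\ref{eq:HH})--(\ref{eq:kalpha}). If $\mu$ vanished identically, $f$ would be the $N(0,1/2)$ density, contrary to $\Ex\ve_0^2=1$. The necessity of $p=o(a_n)$ now follows from (a)--(c) along subsequences.
\end{proof}

For a fixed design the role of $p$ is taken by $D_n=\sum_iu_i^2=\Ex|\bD|^2$.

\begin{cor}\label{cor:fixed}
Assume {\rm (E)} and {\rm (C)}, and let the design be deterministic. Suppose that $D_n=o(n)$, $p=O(D_n)$ and $\sum_iu_i^4=O(D_n(D_n/n)^\kappa)$ for some $\kappa\in(0,1]$. Then, uniformly in $x$,
\begin{equation}\label{eq:fixed}
\hat K_n(x)=S_n(x)-\tfrac12f'(x)\,\bve^\top H\bve+B_n(x)+o_P(a_n+D_n).
\end{equation}
Moreover, $\sup_x|\hat K_n(x)-S_n(x)|$ is $O_P(a_n)$ if and only if $D_n=O(a_n)$, and it is $o_P(a_n)$ if and only if $D_n=o(a_n)$.
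\end{cor}

\begin{rem}
The condition $p=O(D_n)$ is automatic if the spectral density of the errors is bounded away from zero. As an example, fit a constant on each of $p=o(n)$ consecutive blocks of equal length, and let $L$ be constant. All $u_i$ are equal and $D_n\asymp n^{1-\alpha}p^\alpha$. Thus $\hat K_n-S_n$ is of order at most $a_n$ exactly when $p=O(1)$, $p=O(\log n)$ or $p=O(n^{1-1/(2\alpha)})$, for $\alpha<1/2$, $\alpha=1/2$ and $\alpha>1/2$ respectively. Stronger memory lowers the admissible dimension for this design, while it raises it in Corollary \ref{cor:random}.
\end{rem}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
Put $\delta_n^2=(a_n+D_n)/n$. For each $l$ the vector $(d_{jl})_{j\le n}$ lies in the range of $H$, so $d_{il}^2\le H_{ii}\sum_jd_{jl}^2$. By the Cauchy--Schwarz inequality, for all $k$,
\begin{equation}\label{eq:tau}
|\tau_k|\le\sum_i|d_{i,i-k}|\le\sqrt{pD_n}\le CD_n .
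\end{equation}
H\"older's inequality then gives
$$
\sum_id_{i,i-k}^2\le(CD_n)^{2/3}\Big(\sum_iu_i^4\Big)^{1/3}\le Cn\delta_n^{2+2\kappa/3}.
$$
Split $s_i=\sum_{k\ge0}|c_kd_{i,i-k}|$ at $k=N:=\lceil\delta_n^{-\kappa/3}\rceil$. Since $\sum_{k>N}c_k^2\le CN^{-2\alpha/3}$,
$$
\sum_is_i^2\le CNn\delta_n^{2+2\kappa/3}+CN^{-2\alpha/3}n\delta_n^2\le Cn\delta_n^{2+2\alpha\kappa/9}.
$$
Theorem \ref{thm:asym} applies with $\alpha\kappa/9$ in place of $\kappa$. As $\sum\Delta_i=\sum\ve_i$ and $\sum\Delta_i^2=\sum\Delta_i\ve_i=\bve^\top H\bve=:Q$, we obtain (\ref{eq:fixed}).

Let $P_n=-\frac12Qf'+B_n$. We have $\Ex Q=D_n$, so $\sup_x|P_n(x)|=O_P(D_n)$ by (\ref{eq:g}) and (\ref{eq:tau}). This proves both sufficiency statements.

For necessity, note that $\|Q\|_2\le\sum\|\ell_i\|_4^2\le CD_n$. By the Paley--Zygmund inequality, $Q\ge D_n/2$ with probability at least $c$. On this event, by (\ref{eq:g}) and (\ref{eq:tau}),
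$$
{\rm Im}\,\tilde P_n(t)\ge\tfrac12tQ\,{\rm Re}\,\varphi(t)-Ct^2D_n\ge tD_n/16,\qquad 0<t<t_0,
$$
with $t_0$ independent of $n$. Integrate this against a fixed smooth probability density $\theta$ with support in $(0,t_0)$. Since $|\int\tilde P_n\theta|\le\sup|P_n|\int|\tilde\theta|$, we get $\sup|P_n|\ge cD_n$ on the same event. Together with (\ref{eq:fixed}), this proves both necessity statements.
\end{proof}

\subsection{Nonparametric regression}\label{sec:nonpar}
Let the predictors be i.i.d.\ on $[0,1]^d$, with a density $f_X$ that is positive and Lipschitz on this cube. Let $K\ge0$ be a symmetric Lipschitz kernel with compact support, $\int K=1$ and $K(0)>0$. The Nadaraya--Watson estimator with bandwidth $h$ has
$$
H_{ij}=\frac{K((X_i-X_j)/h)}{nh^d\hat f_X(X_i)},\qquad
\hat f_X(y)=\frac1{nh^d}\sum_{j=1}^nK\Big(\frac{y-X_j}{h}\Big).
$$

\begin{cor}\label{cor:nonpar}
Assume {\rm (E)} and {\rm (C)}. If $m$ is Lipschitz, $nh^2=o(a_n)$ and $nh^d/\log n\to\infty$, then, uniformly in $x$,
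$$
\hat K_n(x)=S_n(x)-\frac12f'(x)n\bar\ve^2+h^{-d}\Big(K(0)xf(x)+\frac12f'(x)\!\int\! K^2\Big)+o_P(a_n+h^{-d}).
$$
\end{cor}

\begin{rem}
Under (S), the limits of Corollary \ref{cor:random} with $\lambda=0$ follow when $h^{-d}+nh^2=o(a_n)$. For $d=1$ such bandwidths exist for every $\alpha$. At $h^{-d}\asymp a_n$ the third term above enters the limit.
\end{rem}

\begin{proof}[Proof of Corollary \ref{cor:nonpar}]
Bernstein's inequality on a grid gives the standard fact $\sup_y|\hat f_X(y)-\Ex\hat f_X(y)|=o_P(1)$, and the same with $K^2$ in place of $K$. On the cube, $\Ex\hat f_X$ is bounded away from $0$ and $\infty$. It equals $f_X+O(h)$ outside a boundary strip of width $O(h)$, which contains $o_P(n)$ of the predictors.

It follows that $(HH^\top)_{ii}\le\max_jH_{ij}=O_P(1/(nh^d))$ uniformly in $i$. The column sums of $H$ are uniformly $O_P(1)$, and they are uniformly $1+o_P(1)$ for predictors outside a strip of width $O(h)$. Hence $\|H\|_{\rm op}=O_P(1)$ by Schur's test, and $|H^\top\one-\one|^2=o_P(n)$. Since $\Ex[1/f_X(X_1)]=1$, we also get
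$$
h^d\tr H=K(0)+o_P(1),\qquad h^d\tr HH^\top=\int K^2+o_P(1).
$$
The bias $b_i=\sum_jH_{ij}(m(X_j)-m(X_i))$ is $O(h)$. Thus (\ref{eq:lev}) holds with $p=h^{-d}+nh^2$, and $|\bb|^2=o(a_n)$. By the symmetry of $K$,
$$
\sum_ib_i=\frac1{2nh^d}\sum_{i,j}K\Big(\frac{X_i-X_j}{h}\Big)\big(m(X_j)-m(X_i)\big)\Big(\frac1{\hat f_X(X_i)}-\frac1{\hat f_X(X_j)}\Big).
$$
In modulus this is at most $O_P(h)\sum_i\{h+|\hat f_X(X_i)-f_X(X_i)|\}$. We have $\Ex|\hat f_X(X_1)-f_X(X_1)|=O(h+(nh^d)^{-1/2})$, so
$$
\sum_ib_i=O_P\left(nh^2+(nh^2h^{-d})^{1/2}\right)=o_P(a_n+h^{-d}).
$$
The claim follows from Theorem \ref{thm:exch}.
\end{proof}

\section{Technical details}\label{sec:tech}
The proofs in \cite{CL} and \cite{LK} split the process into a martingale and a long memory part, and then take a supremum over possible values of $\bD$. For a general smoother there are too many such values. We split by frequency instead. High frequencies are handled by factorizing joint characteristic functions, a device used for the errors themselves in \cite{GKS} and \cite{GS}. Low frequencies are handled by the Hoeffding decomposition, as in \cite{ES}.

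Until the end of the proof of Theorem \ref{thm:main} we work under its assumptions. Its left hand side is always at most $Cn$, so we may assume that $\delta$ is smaller than any given constant. Put
$$
T=\delta^{-\nu/4},\qquad \Lambda=\delta A_n+\sqrt{A_n\Gamma_n},
$$
and let $\sup_{\bv}$ denote the supremum over $\bv\in\cV$ with $|\bv|_4\le\delta$. We have $\|\ell_i\|_4\le Cu_i$ and, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cubes}
n\delta^3+\sum_iu_i^3\le\Lambda .
\end{equation}

Fix an even $C^\infty$ function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define $G$ by $G(-\infty)=0$ and $G'(y)=(2\pi)^{-1}\int e^{-\ii ty}\chi(t)\,dt$. Then $G(y)-\one_{\{y\ge0\}}$ decays faster than any power of $|y|$. Let
$$
\psi(y)=G(2y)-G(y),\qquad
\omega(y)=C_0\Big(\frac{\sin^2y}{y^2}+\frac{\sin^2(y-1)}{(y-1)^2}\Big).
$$
Both functions are Lipschitz and have bounded Fourier transforms. That of $\psi$ is supported in $1\le|t|\le4$, and that of $\omega$ in $|t|\le2$. Since $\omega(y)\asymp(1+y^2)^{-1}$, we can choose $C_0$ so that
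$$
|\psi(y)|\le\omega(y),\qquad|\one_{\{y\ge0\}}-G(y)|\le\omega(y).
$$

\subsection{High frequency part}
Write $\ve_i^*=\ve_i-\ell_i$, so that $\hat\ve_i=\ve_i^*-v_i$. For an integer $N$ let $I=\{i:u_i\le N^{-2}\}$.

\begin{lem}\label{lem:moments}
Fix an even integer $r$. For all large $N$, all $U\ge4N$ and all real $y_i$,
\begin{align*}
\Big\|\sum_{i\in I}\psi(U(y_i-\ve_i^*))\Big\|_r&\le C_r\left(N^4+\sqrt{nN^5/U}+ne^{-cN/r}\right),\\
\Big\|\sum_{i\in I}\omega(U(y_i-\ve_i^*))\Big\|_r&\le C_r\left(N^4+nN/U+ne^{-cN/r}\right).
\end{align*}
\end{lem}

\begin{proof}
Let $j\le r$ and $i_1,\ldots,i_j\in I$, with $|i_a-i_1|>N^4$ for $a\ge2$. We first show that
\begin{equation}\label{eq:cf}
\Big|\Ex\exp\Big(\ii\sum_{a=1}^jt_a\ve^*_{i_a}\Big)\Big|\le e^{-cN}
\qquad\mbox{if } |t_1|\ge4N \mbox{ and } \max_a|t_a|\le4|t_1|.
\end{equation}
For $N<k\le2N$, the coefficient of $\eta_{i_1-k}$ in the sum is
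$$
t_1c_k+\sum_{a\ge2}t_ac_{i_a-i_1+k}-\sum_{a\ge1}t_ad_{i_a,i_1-k}.
$$
For $a\ge2$ the index $i_a-i_1+k$ is negative or exceeds $N^4$. By (\ref{eq:ck}) and the definition of $I$, the coefficient has modulus at least $|t_1|\{(2N)^{-1}-8rN^{-2}\}\ge1$. So $N$ factors of the characteristic function are at most $e^{-c}$ in modulus, by (C). This proves (\ref{eq:cf}).

Suppose next that $i_1,\ldots,i_j\in I$ are pairwise more than $N^4$ apart. After relabelling, (\ref{eq:cf}) applies whenever $\max_a|t_a|\ge4N$. By Fourier inversion,
\begin{align}
\Ex\prod_{a=1}^j\omega(U(y_{i_a}-\ve^*_{i_a}))
&\le C_rU^{-j}\int_{[-2U,2U]^j}\Big|\Ex\exp\Big(\ii\sum_at_a\ve_{i_a}^*\Big)\Big|\,dt\nonumber\\
&\le C_r\left\{(N/U)^j+e^{-cN}\right\}.\label{eq:ball}
\end{align}

Now expand each $r$th moment as a sum over $(i_1,\ldots,i_r)\in I^r$. Join the positions $a$ and $a'$ if $|i_a-i_{a'}|\le N^4$, and call the connected components clusters. At most $C_rn^jN^{4(r-j)}$ tuples have $j$ clusters. For such a tuple, keep one factor from each cluster and bound the others by a constant. Its contribution, for $\psi$ as well as for $\omega$, is then bounded as in (\ref{eq:ball}). Summing over $j\le r$ gives the claim for $\omega$.

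For $\psi$, Fourier inversion involves only frequencies with $U\le|t_a|\le4U$. If some cluster consists of a single position, (\ref{eq:cf}) therefore bounds the contribution by $C_re^{-cN}$. All other tuples have $j\le r/2$. The $r$th moment is thus at most
$$
C_r\sum_{j\le r/2}(nN^5/U)^jN^{4(r-2j)}+C_rn^re^{-cN}. \qedhere
$$
\end{proof}

\begin{lem}\label{lem:smooth}
We have
$$
\Ex\sup_{\bv}\sup_x\Big|\sum_i\left\{\one_{\{\hat\ve_i\le x\}}-G(T(x-\hat\ve_i))\right\}\Big|\le C\left(T^{-1/4}\sqrt n+T\Lambda\right).
$$
The same bound holds with $\ve_i$ in place of $\hat\ve_i$.
\end{lem}

\begin{proof}
The second statement is the case $H=0$, $\bv=0$ of the first. Take $N=\lceil\log^2\delta\rceil$, so that $T\ge4N$ for small $\delta$. By (\ref{eq:cubes}), at most $N^6\sum u_i^3\le CT\Lambda$ indices lie outside $I$, and we discard them. For $|x|>\delta^{-2}$ each summand is bounded by $\omega(T(x-\hat\ve_i))\le C\delta^4(1+\hat\ve_i^2)$. Such $x$ contribute at most $Cn\delta^4$.

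Let $T_j=2^jT$, and let $J=O(|\log\delta|)$ be the first index with $T_J\ge\delta^{-4}$. By telescoping, the remaining sum is bounded in modulus by
\begin{equation}\label{eq:dyadic}
\sum_{j=0}^{J-1}\Big|\sum_{i\in I}\psi(T_j(x+v_i-\ve_i^*))\Big|+\sum_{i\in I}\omega(T_J(x+v_i-\ve_i^*)).
\end{equation}
The set of $(x,\bv)$ with $|x|\le\delta^{-2}$ has a $\delta^8$-net, for the norm $|x|+|\bv|_4$, with at most $C\delta^{-10-7q}$ points. Moving to the nearest point of the net changes (\ref{eq:dyadic}) by at most $CnT_J\delta^8\le Cn\delta^4$.

Choose an even $r$ with $(10+7q)/r\le\nu/32$. The expected maximum of (\ref{eq:dyadic}) over the net is at most $CT^{1/8}$ times the largest $L^r$ norm. By Lemma \ref{lem:moments}, this is at most
$$
CT^{1/8}\left(JN^4+\sqrt{nN^5/T}+nN\delta^4+Jne^{-cN/r}\right)
\le C\left(T^{1/4}+T^{-1/4}\sqrt n+n\delta^3\right).
$$
Finally, $T^{1/4}\le T^{-1/4}\sqrt n$ because $\delta\ge n^{-1/2}$.
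\end{proof}

\subsection{Low frequency part}
Let $\Ex_k$ denote integration over $\eta_k$ alone, and let $\nabla_kZ=Z-\Ex_kZ$. Every square integrable function $Z$ of the innovations has an orthogonal Hoeffding decomposition $Z=\sum_SZ_S$ over finite sets $S\subset\mathbb Z$, with $\nabla_kZ=\sum_{S\ni k}Z_S$. Put
$$
\cE(Z)=\sum_k\|\nabla_kZ\|_2^2=\sum_S|S|\,\|Z_S\|_2^2 .
$$
Then $\cE^{1/2}$ is a seminorm and $\Var(Z)\le\cE(Z)$. We need two more inequalities:
\begin{align}
\cE(Z)&\le\sum_k\|Z_{\{k\}}\|_2^2+\sum_{k\ne l}\|\nabla_k\nabla_lZ\|_2^2,\label{eq:H1}\\
\Big\|\sum_kU_k\Big\|_2^2&\le\sum_k\cE(U_k)\qquad\mbox{if }\Ex_kU_k=0\mbox{ for all }k.\label{eq:H2}
\end{align}
The first holds because $|S|\le|S|(|S|-1)$ for $|S|\ge2$. The second is a discrete form of the usual bound for Skorokhod integrals. To prove it, note that the $S$-component of $\sum_kU_k$ is $\sum_{k\in S}(U_k)_S$, whose squared norm is at most $|S|\sum_k\|(U_k)_S\|_2^2$. In particular, the series converges in $L^2$ when the right hand side is finite.

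For $|t|\le2T$ let
$$
\xi_i=e^{\ii t\ve_i}-\varphi(t),\qquad \rho_i=\xi_i-\ii t\varphi(t)\ve_i,\qquad \bar\eta_k=1+|\eta_k|.
$$
The variable $e^{\ii t\ve_i}$ is a product of unimodular functions of single innovations, and $|e^{\ii y\eta_k}-\varphi_\eta(y)|\le|y|\bar\eta_k$. Hence, for $Z=\xi_i$ or $Z=\rho_i$, and $k\ne l$,
\begin{equation}\label{eq:diff}
|\nabla_kZ|\le CT|c_{i-k}|\bar\eta_k,\qquad
|\nabla_k\nabla_lZ|\le CT^2|c_{i-k}c_{i-l}|\bar\eta_k\bar\eta_l .
\end{equation}
With $y=tc_{i-k}$, we also have
$$
(\rho_i)_{\{k\}}=\varphi_{(i-k)}(t)\left\{e^{\ii y\eta_k}-\varphi_\eta(y)-\ii y\varphi_\eta(y)\eta_k\right\},
$$
whose $L^2$ norm is at most $Cy^2\le CT^2c_{i-k}^2$. By (\ref{eq:H1}) and (\ref{eq:schur}), for deterministic $\bw$,
\begin{equation}\label{eq:rho}
\Big\|\sum_iw_i\rho_i\Big\|_2^2\le\cE\Big(\sum_iw_i\rho_i\Big)\le CT^4\,\frac{a_n^2}{n}\,|\bw|^2 .
\end{equation}

By Auerbach's lemma there are deterministic vectors $\mathbf z^{(1)},\ldots,\mathbf z^{(q)}$ with $|\mathbf z^{(a)}|_4\le\delta$, such that every admissible $\bv$ is a combination of them with coefficients in $[-1,1]$.

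\begin{lem}\label{lem:linear}
For $|t|\le2T$, we have $\Ex\sup_{\bv}|\sum_i\rho_i\Delta_i-\tilde B_n(t)|\le CT^2\Lambda$.
\end{lem}

\begin{proof}
Applying (\ref{eq:rho}) to each $\mathbf z^{(a)}$ gives $\Ex\sup_{\bv}|\sum\rho_iv_i|\le CT^2\delta a_n$. For the rest, write
$$
\sum_i\rho_i\ell_i=\sum_kU_k+\sum_iV_i,\qquad
U_k=\eta_k\Ex_k\sum_id_{ik}\rho_i,\qquad V_i=\sum_kd_{ik}\eta_k\nabla_k\rho_i .
$$
For any $Z$ we have $\cE(\eta_k\Ex_kZ)\le\|Z\|_2^2+\cE(Z)$. By (\ref{eq:H2}) and (\ref{eq:rho}),
$$
\Big\|\sum_kU_k\Big\|_2^2\le CT^4\frac{a_n^2}{n}\sum_{i,k}d_{ik}^2\le CT^4\delta^2a_n^2 .
$$
The $U_k$ are centered, and $\Ex[\eta_k\rho_i]$ equals $\tilde g_{i-k}(t)$ for $k\le i$ and $0$ otherwise. Therefore
$$
\Ex\sum_iV_i=\sum_{i,k}d_{ik}\Ex[\eta_k\rho_i]=\tilde B_n(t).
$$
By (\ref{eq:diff}) and $\Ex\eta_0^4<\infty$,
$$
\|\nabla_lV_i\|_2\le CT|d_{il}c_{i-l}|+CT^2s_i|c_{i-l}| .
$$
Using the Cauchy--Schwarz inequality for the first term and (\ref{eq:schur}) for the second, we get
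$$
\Var\Big(\sum_iV_i\Big)\le\sum_l\Big(\sum_i\|\nabla_lV_i\|_2\Big)^2\le CT^4\Big(n\delta^2+a_n\sum_is_i^2\Big)\le CT^4\Lambda^2. \qedhere
$$
\end{proof}

\begin{lem}\label{lem:quadratic}
For $|t|\le2T$, we have $\Ex\sup_{\bv}|\sum_i\xi_i\Delta_i^2|\le CT^2\Lambda$.
\end{lem}

\begin{proof}
After expanding the square, it suffices to bound $\Ex|\sum_i\xi_iQ_i|$, where $Q_i$ is a product of two of $\ell_i,z_i^{(1)},\ldots,z_i^{(q)}$, possibly equal. Let $y_i=u_i+\sum_a|z_i^{(a)}|$. Then
$$
\|Q_i\|_2\le Cy_i^2,\qquad \|\nabla_kQ_i\|_2\le Cy_i|d_{ik}|.
$$
For $Q_i=\ell_i^2$ the second bound follows from $\nabla_k\ell_i^2=2d_{ik}\eta_k(\ell_i-d_{ik}\eta_k)+d_{ik}^2(\eta_k^2-1)$.

Use the martingale decomposition $\xi_i=\sum_kM_{ik}$, where $M_{ik}=\Ex[\nabla_k\xi_i\mid\eta_j,\ j\le k]$. We have $\Ex_kM_{ik}=0$. Moreover, $M_{ik}$ and $\nabla_lM_{ik}$, $l\ne k$, obey the first and the second bound in (\ref{eq:diff}), respectively. Write
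$$
\sum_i\xi_iQ_i=\sum_{i,k}M_{ik}\nabla_kQ_i+\sum_kU_k,\qquad U_k=\sum_iM_{ik}\Ex_kQ_i .
$$
The first sum has $L^1$ norm at most $CT\sum_iy_is_i\le CT(n\delta^2\Gamma_n)^{1/2}\le CT\Lambda$.

For the second sum, $\Ex_kU_k=0$. Since $\eta_k$ is independent of $\Ex_kQ_i$, we have $\|M_{ik}\Ex_kQ_i\|_2\le CT|c_{i-k}|y_i^2$. For $l\ne k$,
$$
\nabla_l(M_{ik}\Ex_kQ_i)=\nabla_l(M_{ik}\Ex_k\nabla_lQ_i)+(\nabla_lM_{ik})\,\Ex_k\Ex_lQ_i .
$$
Again by independence, this has $L^2$ norm at most $CT^2|c_{i-k}|(y_i|d_{il}|+y_i^2|c_{i-l}|)$. Summing squares over $l$ gives $\cE(M_{ik}\Ex_kQ_i)^{1/2}\le CT^2|c_{i-k}|y_i^2$. By (\ref{eq:H2}) and (\ref{eq:schur}),
$$
\Big\|\sum_kU_k\Big\|_2^2\le CT^4a_n\sum_iy_i^4\le CT^4a_n(\Gamma_n+n\delta^4)\le CT^4\Lambda^2. \qedhere
$$
\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:asym}}
By Lemma \ref{lem:smooth}, we may replace $\hat K_n(x)-K_n(x)$ with
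$$
\sum_i\left\{G(T(x-\ve_i+\Delta_i))-G(T(x-\ve_i))\right\}.
$$
By Taylor's formula this equals
$$
\frac1{2\pi}\int e^{-\ii tx}\chi(t/T)\sum_ie^{\ii t\ve_i}\Big(\Delta_i-\frac{\ii t}2\Delta_i^2\Big)\,dt+O\Big(T^3\sum_i|\Delta_i|^3\Big).
$$
The expected supremum of the last term is at most $CT^3\Lambda$, by (\ref{eq:cubes}). The sum under the integral is $\Phi_1(t)+\Phi_2(t)$, where
\begin{align*}
\Phi_1(t)&=\varphi(t)\sum_i\Delta_i-\ii t\varphi(t)\sum_i\Big(\frac12\Delta_i^2-\Delta_i\ve_i\Big)+\tilde B_n(t),\\
\Phi_2(t)&=\sum_i\rho_i\Delta_i-\tilde B_n(t)-\frac{\ii t}2\sum_i\xi_i\Delta_i^2 .
\end{align*}
The function $\Phi_1$ is the Fourier transform of the three terms between $K_n$ and $R_n$ in (\ref{eq:expansion}). From the decay of $\varphi$, from (\ref{eq:g}) and from $|\tau_k|\le\sum u_i\le n$, we have $\Ex\sup_{\bv}|\Phi_1(t)|\le Cne^{-c|t|}$. Dropping $\chi(t/T)$ from its integral therefore costs at most $Cne^{-cT}\le Cn\delta^3$. By Lemmas \ref{lem:linear} and \ref{lem:quadratic},
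$$
\int_{-2T}^{2T}\Ex\sup_{\bv}|\Phi_2(t)|\,dt\le CT^4\Lambda .
$$
Altogether, $\Ex\sup_{\bv}\sup_x|R_n|\le C(T^{-1/4}\sqrt n+T^4\Lambda)$. This is Theorem \ref{thm:main}.

For Theorem \ref{thm:asym}, fix a large $M$ and restrict attention to the event on which its four $O_P$ bounds hold with constant $M$. By monotonicity, $\hat K_n(x)$ lies between the processes for the two fits $H\bve+\bv\pm Mr_n\one$. The sums in (\ref{eq:expansion}) for these fits differ from those for $\bD$ by at most
$$
CMr_n\sum_i(1+|\Delta_i|+|\ve_i|)=O_P(nr_n),
$$
and $B_n$ is the same for all three. Apply Theorem \ref{thm:main} conditionally on $(H,\cV)$, with $\delta=2M\delta_n$ and with $\cV$ enlarged by $\one$. Since $\sqrt{A_n\Gamma_n}=O(\delta_n^\kappa A_n)$, the claim follows from Markov's inequality. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:exch}}
Let $\pi$ be a uniform random permutation, independent of everything else. By exchangeability, we may place the $i$th row and column of $H$, and $b_i$, at time $\pi(i)$. The error vector becomes $\be=(\ve_{\pi(1)},\ldots,\ve_{\pi(n)})^\top$, and $d_{i,i-k}$ becomes
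\begin{equation}\label{eq:dperm}
c_kH_{ii}+\sum_{j\ne i}H_{ij}c_{\pi(j)-\pi(i)+k}.
\end{equation}
Below, $\Ex$ is conditional on $(H,\bb)$, and $\|\cdot\|_F$ is the Frobenius norm.

We use two moment bounds. First,
\begin{equation}\label{eq:perm1}
\Ex(\bw^\top\be)^4\le C|\bw|^4\qquad\mbox{if }\bw^\top\one=0 .
\end{equation}
Indeed, $\Ex e_ie_je_ke_l$ is bounded and depends only on the pattern of equal indices. By inclusion and exclusion, the sum of $w_iw_jw_kw_l$ over a pattern is a fixed combination of products of power sums of $\bw$. Of these, only $(\sum w_i^2)^2$ and $\sum w_i^4$ can be nonzero.

Second, let $(y_{ij})_{i\ne j}$ be an array whose law is invariant under simultaneous permutations of both indices. If $M$ is a matrix with zero diagonal, then
\begin{equation}\label{eq:perm2}
\Ex\Big(\sum_{i\ne j}M_{ij}y_{ij}\Big)^2\le C\,\Ex y_{12}^2\left(\|M\|_F^2+|M\one|^2+|M^\top\one|^2\right)+|\Ex y_{12}y_{34}|\,(\one^\top M\one)^2 .
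\end{equation}
To see this, write $\Ex y_{ij}y_{kl}-\Ex y_{12}y_{34}$ as a combination of the indicators of $i=k$, $i=l$, $j=k$, $j=l$, $(i,j)=(k,l)$ and $(i,j)=(l,k)$. The coefficients are $O(\Ex y_{12}^2)$, and summing against $M_{ij}M_{kl}$ gives (\ref{eq:perm2}).

\medskip\noindent\textit{Step 1: the remainder.}
Put $\delta_n^2=(a_n+p)/n$, $H_0=H-n^{-1}\one\one^\top$ and $h_i^2=(HH^\top)_{ii}$. The rows of $H_0$ sum to zero and have norms at most $h_i$. By (\ref{eq:gamma}), $\Ex\bar\ve^4\le C(a_n/n)^2$. Jensen's inequality and (\ref{eq:perm1}) give
$$
\Ex u_i^4\le\Ex(\bar\ve+(H_0\be)_i)^4\le C\left\{(a_n/n)^2+h_i^4\right\}.
$$
To bound $s_i$, condition also on $\pi(i)=l$, and put
$$
\beta_k=\frac1n\sum_{j=1}^nc_{j-l+k}^2,\qquad \theta_k=\frac1n\sum_{j=1}^n|c_{j-l+k}| .
$$
The variables $c_{\pi(j)-l+k}$, $j\ne i$, are exchangeable, with second moments $O(\beta_k)$ and mixed moments $O(\theta_k^2)$. So the sum in (\ref{eq:dperm}) has $L^2$ norm at most $C(\beta_k^{1/2}h_i+\theta_k|1-H_{ii}|)$. By (\ref{eq:gamma}), $\sum_k|c_k|\theta_k\le Ca_n/n$. Since $\beta_k\le1/n$ and $\sum_k\beta_k\le1$, we also have
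$$
\sum_k|c_k|\beta_k^{1/2}\le n^{-1/2}\sum_{k\le n}|c_k|+\Big(\sum_{k>n}c_k^2\Big)^{1/2}\le C\sqrt n\,c_n\le C(a_n/n)^{1/2}.
$$
Minkowski's inequality yields $\Ex s_i^2\le C\{H_{ii}^2+h_i^4+(a_n/n)^2\}$.

By (\ref{eq:lev}), it follows that $\Gamma_n=O_P(n\delta_n^4)$, $\sum u_i^2\le(n\Gamma_n)^{1/2}=O_P(n\delta_n^2)$ and $|\bb|_4=O_P(\delta_n)$. Theorem \ref{thm:asym}, with $\kappa=1$ and $\cV$ spanned by $\bb$, gives
$$
\sup_x|R_n(x;\bD)|=o_P(a_n)+O_P\left(p(p/n)^{1/2-\nu}\right).
$$

\medskip\noindent\textit{Step 2: the bias.}
Apply (\ref{eq:perm2}) to the off-diagonal part of $H$, with $y_{ij}=c_{\pi(j)-\pi(i)+k}$. We have $\Ex y_{12}^2\le1/(n-1)$. Any $n$ consecutive values of $|c_l|$ sum to $o(\sqrt n)$, uniformly, so $\Ex|y_{12}y_{34}|=o(1/n)$. Hence
$$
\Ex(\tau_k-c_k\tr H)^2=\|H\|_{\rm op}^2\,o(n)
$$
uniformly in $k$. By (\ref{eq:g}), uniformly in $x$,
\begin{equation}\label{eq:Bn}
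B_n(x)=(xf(x)+f'(x))\tr H+o_P(\sqrt n).
\end{equation}

\medskip\noindent\textit{Step 3: the linear and quadratic terms.}
Let $\bw=H^\top\one-\one$ and $M=\frac12H_0^\top H_0-H_0$. From $\bD=\bar\ve\one+H_0\be+\bb$ we get
\begin{align*}
\sum_i\Delta_i&=n\bar\ve+\sum_ib_i+\bw^\top\be,\\
\sum_i\Big(\frac12\Delta_i^2-\Delta_ie_i\Big)&=-\frac12n\bar\ve^2+\frac12|\bb|^2+\be^\top M\be+\bar\ve\,\bw^\top\be+(H^\top\bb-\bb)^\top\be .
\end{align*}
The vectors $\bw$ and $H^\top\bb-\bb$ are orthogonal to $\one$, and their norms are $o_P(a_n)$ and $O_P(\sqrt p)$. By (\ref{eq:perm1}), the terms containing them are $o_P(a_n)$.

It remains to treat $\be^\top M\be$. We have $M\one=0$, $M^\top\one=-\bw$, $\|M\|_F^2=O_P(p)$ and
$$
\tr M=\tfrac12\tr HH^\top-\tr H+\tfrac12=O_P(p).
$$
Expanding $\bar\ve^4$ gives $|\Ex e_1e_2e_3e_4|\le C(\Ex\bar\ve^4+1/n)\le C(a_n/n)^2$. Since $|\Cov(\ve_i^2,\ve_j^2)|\le C\gamma(i-j)^2$, also $|\Ex(e_1^2-1)(e_2^2-1)|\le C(a_n/n)^2$. Use the latter bound for the diagonal of $M$, and (\ref{eq:perm2}) with $y_{ij}=e_ie_j$ for the off-diagonal part, whose entries sum to $-\tr M$. This gives
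$$
\Ex(\be^\top M\be-\tr M)^2\le C\left\{\|M\|_F^2+|\bw|^2+(a_n/n)^2(\tr M)^2\right\}=o_P(a_n^2).
$$
Inserting these relations and (\ref{eq:Bn}) into (\ref{eq:expansion}) proves the theorem. \hfill$\Box$

\end{document}
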